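# Atoms in the Job Size Distribution Can Break the Cavity Method for Load Balancing with Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the SQ($d$) and LL($d$) policies when servers report that they have become idle and the dispatcher can store $A$ of their ids. The cavity method predicts that, at load $\rho$ and in the many-server limit, a job is served immediately with probability $(1-\rho^d)^{1/(A+1)}$, whatever the job size distribution. We show that this is false in general.

Assuming that the queues become independent, we identify the correct limit for every job size distribution. It is determined by an interacting particle system, and it agrees with the prediction if the distribution has no atoms. We deduce, without assuming independence, that for $A=1$ the cavity method is not exact for any distribution with an atom, at any load and for any $d$. For $A\ge2$ the same holds if the load or the total mass of the atoms is small.

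We also prove independence in two regimes: under low traffic (along subsequences, for job sizes with finite moments), and at every load for LL($d$) in a limit with rare exponential jobs and many short ones. In the latter limit, with $A=1$ and short jobs of equal size, the probability of immediate service is of order $(1-\rho)^{1/3}$ instead of $(1-\rho)^{1/2}$.

## 1. Introduction

Large server farms often route a job by sampling $d$ servers. The job joins the one with the fewest jobs under SQ($d$) [2, 3], and the one with the least work under LL($d$) [4]. Hellemans and Van Houdt [1] analyzed both policies when the dispatcher can also remember idle servers. In heavy traffic their most effective scheme is Idle Server Messaging (ISM). A server sends a message when it becomes idle, the dispatcher keeps up to $A$ ids, and servers are sampled only when no id is stored. For $d=1$ this is Join-Idle-Queue (JIQ) [5] with finite memory.

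They found that memory has the same effect as multiplying the arrival rate by $\pi_0^{1/d}$, where $\pi_0$ is the probability that the memory is empty. For ISM they obtained for $\pi_0$ the value

$$\pi_c=\frac{1-(1-\rho^d)^{1/(A+1)}}{\rho^d}.\tag{1}$$

Their derivations are written for job sizes with a density, and (1) is stated for arbitrary job sizes. They conjectured that their analysis becomes exact as the number of servers grows. Our objective is to find out when (1) is correct, and what replaces it when it is not.

The cavity method [6] rests on the *ansatz* that the queues become independent. Without memory, the ansatz is known for LL($d$) and related policies with general job sizes [7, 8], and for SQ($d$) with a decreasing hazard rate or a small load [7]. JIQ with unlimited memory has vanishing delay for exponential job sizes [9], and for general job sizes at loads below $1/2$ [10]. A policy with finite memory and exponential job sizes is analyzed rigorously in [11], where the memory evolves on a fast time scale as in [12].

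Formula (1) needs a second assumption: on this fast time scale the messages should form a Poisson process. Our main insight is that this can fail even when the ansatz holds. If the job size distribution has an atom, then a positive fraction of the busy periods have exactly the same length $k$. The messages around time $t+k$ then replay the instants at which busy periods began around time $t$, and these instants were shaped by the memory itself. The memory at times $t,t+k,t+2k,\dots$ therefore forms an interacting particle system, of which (1) is the mean field approximation. Constant service times are known to cause periodic behavior in overloaded many-server queues [13]. The effect here is different, as it occurs while all macroscopic quantities are constant.

Under the ansatz, Theorem 2 expresses $\pi_0$ through this particle system for all job size distributions, all loads and both policies. Theorem 1 compares the result with (1). Let $a(G)$ be the total mass of the atoms of the job size distribution $G$. It follows that the cavity method is not exact whenever $a(G)>0$ and

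$$A=1\qquad\text{or}\qquad a(G)\,\rho^d\le\frac{1-\rho^d}{(A+1)^2}.\tag{2}$$

There are thus counterexamples for every $A$, $d$ and $\rho$, and for $A=1$ constant job sizes are always one.

Two further theorems do not assume the ansatz. Theorem 3 shows that under low traffic, for job sizes with finite moments that satisfy (2), formula (1) holds if and only if $G$ has no atoms. Theorem 4 gives the limit of LL($d$) at every load when rare exponential jobs are mixed with many short jobs. In this limit, with $A=1$ and short jobs of equal size, the cavity method overestimates the mean waiting time of JIQ by a factor that diverges as $\rho\to1$. For $d\ge2$, one memory slot divides the heavy traffic waiting time by three, where (1) predicts two.

Section 2 introduces the model. Section 3 describes the particle system and Section 4 analyzes it. Section 5 connects it to the queueing system. Sections 6 and 7 treat the two regimes in which we prove the ansatz, and Section 8 lists what remains open.

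## 2. Model Description

There are $N$ FCFS servers of unit speed. Jobs arrive according to a Poisson process of rate $\lambda N$. Their sizes are i.i.d. with distribution $G$ on $(0,\infty)$ and ccdf $\bar G$, and $\rho=\lambda E[G]\in(0,1)$. We fix $d\ge1$ and $A\ge1$.

When a server becomes idle, its id is stored unless $A$ ids are stored already. An arriving job uses up a stored id if there is one. Otherwise it samples $d$ servers with replacement and joins one according to SQ($d$) or LL($d$), with ties broken at random.

We consider stationary versions of this system and use the following notation:

- $M(t)$ is the number of stored ids, $I(t)=1\{M(t)=0\}$ and $\pi_0^N=E[I]$.
- $W_i$ is the workload of server $i$, $W$ that of a random server, and $V$ the waiting time of a job.
- $\bar F^N(t,w)$ is the fraction of servers with workload above $w$, and $q^N(t)=\bar F^N(t,0)$.

For a busy server $i$, let $a_i$ and $b_i$ be the fractions of servers whose workload is at least, respectively larger than, that of $i$. For SQ($d$) we use queue lengths instead. Sampling selects server $i$ with probability $R_i/N$, where

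$$R_i=\sum_{j=0}^{d-1}a_i^jb_i^{d-1-j}\le d.$$

Thus a busy server receives jobs at rate $\lambda IR_i$, and new busy periods begin at rate $\lambda N(1-I(q^N)^d)$.

We say that the **ansatz** holds along a sequence $N\to\infty$ if the empirical distribution of the workloads converges weakly, in probability, to a deterministic probability distribution. For SQ($d$) we require this of the pairs (queue length, workload). For the cavity method to be exact, the ansatz must hold and $P(V>0)$ must tend to $\pi_c\rho^d$.

Rate conservation for the function $\min(W,w)$ gives

$$P(0<W\le w)=\lambda\int_0^wP(V\le u)\,\bar G(w-u)\,du.\tag{3}$$

Letting $w\to\infty$ yields $E[q^N]=\rho$. The same argument for $\min((W-w)^+,h)$ gives $P(w<W\le w+h)\le\lambda h$ for $w\ge0$.

## 3. Description of the memory process

A *buffer* is a process on $\{0,\dots,A\}$ driven by *messages* and *rings*. It increases by one at a message unless it is full, and decreases by one at a ring unless it is empty. The memory is a buffer whose rings are the job arrivals.

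**Lemma 1.** *Let $M$ and $M'$ be buffers with the same rings. In any time interval, the number of rings that find $M>0=M'$ is at most $A$ plus the number of messages received by $M$ but not by $M'$.*

*Proof.* The quantity $(M-M')^+$ starts at most at $A$. It can increase only at such a message, and then by one. It decreases by one at each such ring. ∎

### 3.1 A buffer with delayed feedback

Fix $\theta\in(0,1]$ and a distribution $\beta$ on $(0,\infty)$. Later $\theta$ will be $1-\rho^d$ and $\beta$ a busy period distribution.

Let the rings form a Poisson process of rate $n$ on $\mathbb R$. Each ring has independent marks $U$, uniform on $[0,1]$, and $K\sim\beta$. A ring at time $t$ is *active* for a process $M$ if $M(t-)>0$ or $U>1-\theta$. We call $t+K$ its *potential message*.

Put $M^0\equiv A$. Let $M^{m+1}$ be the buffer that receives the potential messages of the rings that are active for $M^m$. A run of $A$ rings with no potential message in between empties any such buffer, and we call it a *reset*. By ergodicity resets occur arbitrarily far in the past, so $M^{m+1}$ is well defined and stationary.

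The processes $M^m$ decrease to a stationary buffer $\hat M$ that is fed by its own active rings. Lemma 1 and PASTA give

$$P(M^{m+1}>0=\hat M)\le(1-\theta)P(M^m>0=\hat M),$$

and hence, for every $n$,

$$0\le P(\hat M=0)-P(M^m=0)\le(1-\theta)^m.\tag{4}$$

### 3.2 The particle system

Let $\alpha(k)=\beta(\{k\})$ and $s=\sum_k\alpha(k)$. Let $\Lambda$ be the countable additive group generated by the atoms of $\beta$.

At each site $i\in\Lambda$ we place a buffer $Q_i$ with its own rings of rate one, marked as above. An active ring at $i$ whose mark $K$ is an atom sends a message to site $i+K$ instantly. Each site also has an independent Poisson stream of *potential immigrants*, of rate $1-s$ and with uniform marks. At *level* $x$, those with a mark below $x$ count as messages. For fixed $x$ this defines an attractive Markov process $\mathcal Q(x)$ on $\{0,\dots,A\}^\Lambda$; see [14].

We choose the level self-consistently. Put $Q^0\equiv A$ and $x_m=1-(1-\theta)P(Q_0^m=0)$. Let $Q^{m+1}$ be driven by the rings that are active for $Q^m$ and by the immigrants at level $x_m$. Both $Q^m$ and $x_m$ decrease, so we may define

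$$\Pi(\beta,\theta)=\lim_{m\to\infty}P(Q_0^m=0).$$

As $Q^1_0$ is an M/M/1/$A$ queue with load one, $\Pi\ge1/(A+1)$.

**Proposition 1.** *As $n\to\infty$, $P(\hat M=0)\to\Pi(\beta,\theta)$, uniformly for $\theta$ in compact subsets of $(0,1]$. The limit is continuous and nonincreasing in $\theta$.*

*Proof.* For pointwise convergence it suffices, by (4), to show that $P(M^m=0)\to P(Q^m_0=0)$ for fixed $m$.

We compute $Q_0^m(0)$ by exploring backwards. Reveal the rings and potential messages at site $0$ back to the last reset. To decide whether a potential message from site $-k$ is real, compute $Q^{m-1}_{-k}$ just before it was sent, in the same way.

A potential immigrant can be decided likewise. Give it a mark $K$ from the normalized atomless part of $\beta$. Then test whether a ring would be active in an independent copy of the system, whose sites we label $-K+\Lambda$. The events of being active for $Q^0,Q^1,\dots$ are nested and have probabilities $x_0,x_1,\dots$, so this does not change the law. Almost surely, different copies have disjoint labels, and the recursion examines finitely many sites over a bounded time interval.

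Now map site $i$ and time $u$ to the real time $i+u/n$. The same recursion then computes $M^m(0)$. Indeed, the pairs $(t,K)$ form a Poisson process of intensity $n\,dt\,\beta(dK)$. A ring near $i$ with an atomic mark $k$ is a potential message near $i+k$ at the same offset $u$. The remaining potential messages have rate $1-s$ on the scale $u$. The ring behind such a message is not seen again, because only earlier times are explored at its origin.

Choose $L$ so that, with probability close to one, the exploration uses at most $L$ sites and only times in $[-L,0]$. The two explorations can be coupled to agree unless two of the windows $[i-L/n,i]$ overlap, or an additional point with a non-atomic mark has both $t$ and $t+K$ in these windows.

The labels are distinct and do not depend on $n$, so the first event has vanishing probability. For two given windows, the expected number of points of the second kind is at most $L$ times the mass that the atomless part of $\beta$ gives to an interval of length $2L/n$. This also vanishes, which proves pointwise convergence.

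Finally, let $\theta<\theta'$, and let $\hat\pi\ge\hat\pi'$ be the probabilities that the corresponding ordered buffers are empty. Lemma 1 gives

$$\hat\pi-\hat\pi'\le(1-\theta)\hat\pi-(1-\theta')\hat\pi'.$$

Hence $0\le\hat\pi-\hat\pi'\le(\theta'-\theta)/\theta'$ for every $n$, and the remaining claims follow. ∎

## 4. Analysis of the memory process

In this section $0<\theta<1$ and $z=\theta^{1/(A+1)}$. We write $\pi_c=(1-z)/(1-\theta)$, which is (1) when $\theta=1-\rho^d$.

### 4.1 General delays

**Theorem 1.** *If $s=0$, then $\Pi(\beta,\theta)=\pi_c$. If $s>0$, and either $A=1$ or $(1-\theta)s\le\theta/(A+1)^2$, then $\Pi(\beta,\theta)<\pi_c$.*

*Proof.* If $s=0$, then $Q^{m+1}_0$ is an M/M/1/$A$ queue with load $x_m$. Therefore $1/\Pi=1+x+\dots+x^A$ with $x=1-(1-\theta)\Pi$. This gives $x^{A+1}=\theta$, so $\Pi=\pi_c$.

Now let $s>0$ and put $\kappa=(1-\theta)s$.

*Step 1: the error of the product measure.* Let $\mathcal L$ and $P_t$ be the generator and semigroup of $\mathcal Q(z)$. Let $\mu$ be the product measure with marginals $\mu_m=\pi_cz^m$. Under $\mu$, a ring is active and leaves its buffer in state $m$ with probability

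$$\mu_{m+1}1\{m<A\}+\theta\mu_01\{m=0\}=z\mu_m+z\mu_A\big(1\{m=0\}-1\{m=A\}\big).$$

The term $z\mu_m$ alone corresponds to independent M/M/1/$A$ queues with load $z$, for which $\mu$ is invariant. Writing $\Delta_j\varphi$ for the change in $\varphi$ caused by a message to site $j$, we obtain

$$\mu(\mathcal L\varphi)=z\mu_A\sum_{j}\sum_k\alpha(k)\big[\mu(\Delta_j\varphi\mid Q_{j-k}=0)-\mu(\Delta_j\varphi\mid Q_{j-k}=A)\big].\tag{5}$$

This holds for continuous functions with summable oscillations, a class preserved by $P_t$ [14, Theorem I.3.9]. We apply it to $\varphi=P_te$, where $e=1\{Q_0=0\}$.

*Step 2: a second class particle.* Run the process from a configuration $Q$, the *background*. With the same randomness, run it from $Q$ with an extra message at site $i$. The two differ by at most one unit, which we call the *token*.

The token disappears when the background at its site reaches $A$. It is *served* when its site rings while the background there is $0$. After a service it moves to a new site with probability $\kappa$, and otherwise it disappears.

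Let $H(Q,i)$ be the expected number of services. This is also the expected time that the token spends on empty background sites. We have $H\le1/(1-\kappa)$, and $H(Q,i)=0$ exactly when $Q_i=A$.

Let $H_m(k)=\mu(H(\cdot,0)\mid Q_{-k}=m)$. Integrating (5) over $t$ and using translation invariance gives

$$\lim_{t\to\infty}\mu(P_te)=\pi_c-z\mu_A\sum_k\alpha(k)\big[H_0(k)-H_A(k)\big].\tag{6}$$

*Step 3: if $Q_i<Q_i'$, then $H(Q,i)>H(Q',i)$.* This is clear if $Q'_i=A$, which settles the case $A=1$. Otherwise $A\ge2$ and $\kappa\le\theta/(A+1)^2\le1/9$.

Messages that are sent regardless of the configuration reach a site at rate $\nu=\theta s+(1-s)z$. Other messages come at rate at most $\kappa$, and the total rate is at most one. Let $\Sigma=\sum_{l=0}^A\nu^l$ and

$$f(m)=\frac1\Sigma\sum_{l=0}^{A-m-1}\nu^l,\qquad-1\le m\le A.$$

This is the probability that a walk with upward rate $\nu$ and downward rate one, started at $m$, reaches $-1$ before $A$. Its decrements lie between $\nu^{A-1}/\Sigma$ and $1/\Sigma$.

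View the first service as a step of the background from $0$ to $-1$. With $y=A-Q_i$, the function $y(y-1)/2$ has drift at least one. So the background reaches $-1$ or $A$ in mean time at most $A(A+1)/2$. By Dynkin's formula, the probability of a first service lies between $f(Q_i)-\kappa A(A+1)/(2\Sigma)$ and $f(Q_i)$. Later services contribute at most $\kappa/(1-\kappa)\le9\kappa/8$ to $H$.

Since $\nu\ge z(1-\kappa)$, we have $\nu^{A-1}\ge\theta-(A-1)\kappa$. As $\Sigma\le A+1$,

$$\Sigma\,\big(H(Q,i)-H(Q',i)\big)\ge\theta-\kappa\Big[A-1+\frac{A(A+1)}2+\frac{9(A+1)}8\Big]>\theta-\kappa(A+1)^2\ge0.$$

*Step 4: conclusion.* Fix an atom $k$. Couple two backgrounds that equal $0$ and $A$ at site $-k$, and elsewhere agree and have law $\mu$. Add a token at site $0$ to both. The backgrounds stay ordered, and the tokens behave identically until the backgrounds first differ at the site that the tokens occupy or enter.

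This happens with positive probability, for instance through an early ring at $-k$ with $K=k$ and $U\le1-\theta$. The strong Markov property and Step 3 give $H_0(k)>H_A(k)$. So the limit in (6) is below $\pi_c$.

Let $\bar Q$ be the largest stationary version of $\mathcal Q(z)$, obtained by starting from full buffers in the remote past. By attractiveness $P(\bar Q_0=0)<\pi_c$. If $Q^m\ge\bar Q$, then $x_m>z$, and so $Q^{m+1}\ge\bar Q$. By induction $\Pi\le P(\bar Q_0=0)<\pi_c$. ∎

### 4.2 One slot and a constant delay

For $A=1$ the particle system consists of coalescing random walks with input. Mean field predictions for coalescing walks are known to be unreliable in low dimensions (see [15]). We use the empty interval method, with which Doering and ben-Avraham [16] obtained a cube root law for coalescing diffusions with input.

**Proposition 2.** *Let $A=1$ and let $\beta$ be a point mass. With $J$ the Bessel function of the first kind and $\zeta=2\sqrt{1-\theta}/\theta$,*

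$$\Pi(\beta,\theta)=\frac{J_{2/\theta}(\zeta)}{\sqrt{1-\theta}\;J_{2/\theta-1}(\zeta)}.\tag{7}$$

*As $\theta\to0$, we have $1-(1-\theta)\Pi\sim c_0\theta^{1/3}$, where $c_0=3^{1/3}\Gamma(2/3)/\Gamma(1/3)\approx0.729$.*

*Proof.* We may take $\Lambda=\mathbb Z$. The process $\lim_mQ^m$ is a stationary, translation invariant version of the particle system. Let $E_m$ be the probability that sites $1,\dots,m$ are empty, with $E_0=1$.

After a ring at site $0$ this probability is $(1-\theta)E_{m+1}$. After a ring at one of $1,\dots,m-1$ it is $(1-\theta)E_m$, and after a ring at $m$ it is $E_{m-1}$. Stationarity gives

$$E_{m-1}+(1-\theta)E_{m+1}=(2+\theta(m-1))E_m,\qquad m\ge1.$$

By the Bessel recurrence, $(1-\theta)^{-m/2}J_{2/\theta-1+m}(\zeta)$ is a bounded solution. The solution of the second kind is unbounded. This proves (7).

With $\nu=2/\theta$, equation (7) reads $1/\Pi=1+\sqrt{1-\theta}\,J_\nu'(\zeta)/J_\nu(\zeta)$. Since $\zeta=\nu+O(1)$, the transition region asymptotics [17, §§10.19–10.20] give

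$$J_\nu(\zeta)\sim(2/\nu)^{1/3}\mathrm{Ai}(0),\qquad J_\nu'(\zeta)\sim-(2/\nu)^{2/3}\mathrm{Ai}'(0).$$

The claim follows from $-\mathrm{Ai}'(0)/\mathrm{Ai}(0)=c_0$. ∎

## 5. Mean Field Limit Under the Ansatz

From now on $\theta=1-\rho^d$. Suppose that the ansatz holds, with limiting workload ccdf $\bar F$. The bound following (3) shows that $\bar F$ is continuous and that $\bar F(0)=\rho$. It also shows that $\bar F^N\to\bar F$ uniformly on $[0,\infty)$, in probability.

Consequently $\max_i|R_i-R(\text{state of }i)|\to0$ in probability, the maximum being over busy servers. For LL($d$), $R=d\bar F(w)^{d-1}$ at workload $w$. For SQ($d$), $R=\sum_{j<d}u_k^ju_{k+1}^{d-1-j}$ at queue length $k$, where $u_k$ is the limiting fraction of servers with at least $k$ jobs.

Given $\pi\in[0,1]$, a *cavity busy period* starts with one job and receives further jobs at rate $\lambda\pi R$ until the server is empty. It is almost surely finite, because this rate is bounded, and is at most $\lambda$ once the workload (for SQ($d$), the queue length) is large.

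**Theorem 2.** *Consider SQ($d$) or LL($d$) with any $G$, $A$, $d$ and $\rho<1$. Suppose that the ansatz holds along some sequence. Then along this sequence $\pi_0^N$ has a limit $\pi$, $P(V>0)\to\pi\rho^d$, and*

$$\pi=\Pi(\beta,\theta),$$

*where $\beta$ is the distribution of the length of the cavity busy period. For LL($d$), moreover,*

$$\bar F(w)=\rho-\lambda\int_0^w(1-\pi\bar F(u)^d)\,\bar G(w-u)\,du.\tag{8}$$

*Proof. Step 1: the time average of $I$.* The process $N^{-1}\sum_i(1-e^{-W_i})$ has drift

$$-\frac1N\sum_{i\text{ busy}}e^{-W_i}+\lambda\big(1-E[e^{-G}]\big)\Big(1-\frac IN\sum_{i\text{ busy}}R_i(1-e^{-W_i})\Big),$$

and its martingale part has variance $O(1/N)$. The process and both normalized sums converge in probability to constants. The limit of the last sum is positive, because $N^{-1}\sum_{i\text{ busy}}R_i\to\rho^d$ and $P(0<W\le h)\le\lambda h$.

Hence there is a constant $\pi$ such that $\int_0^tI\,du\to\pi t$ in probability, locally uniformly in $t$. This gives the limits of $\pi_0^N$ and $P(V>0)$. For LL($d$) it gives $P(V>u)\to\pi\bar F(u)^d$, so (8) follows from (3).

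*Step 2: a construction of the system.* Take rings of rate $\lambda N$. Mark each with a uniform variable $U$ and a sequence $\omega=(Y_0,E_1,Y_1,E_2,\dots)$. Here $Y_j\sim G$, the $E_j$ are exponential with mean one, and all variables are independent.

If a ring finds $M>0$ or $U>(q^N)^d$, it starts a busy period with a job of size $Y_0$, using a stored id if there is one. Otherwise it is ignored. The busy period receives a job of size $Y_j$ when $\lambda\int IR_i\,du$, counted from its start, reaches $E_1+\dots+E_j$. Servers that are busy at time $0$ get independent sequences. This process has the rates of Section 2, and we start it in stationarity.

Replacing $IR_i$ by $\pi R$ turns $\omega$ into a cavity busy period, of length $K(\omega)\sim\beta$. The marks $(U,K)$, extended independently to negative times, define the buffer $\hat M$ of Section 3.1 with $n=\lambda N$.

*Step 3: most busy periods last exactly $K$.* Fix $T<T'$ and let

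$$\varepsilon_N=\sup_{t\le T'}\Big|\int_0^t(I-\pi)\,du\Big|+\int_0^{T'}\max_i|R_i-R(\text{state of }i)|\,du.$$

By Step 1, $\varepsilon_N\to0$ in probability.

Almost surely, each threshold reached in the cavity busy period is crossed before the server empties, at a point where the integrated rate is strictly increasing. The next threshold is missed by a positive margin. Also, $R$ is piecewise continuous along the path. Induction over the finitely many jobs shows that, as $\varepsilon_N\to0$, the actual arrival times approach the cavity ones and no further job arrives.

So for almost every $\omega$ there is a $\delta(\omega)>0$ with the following property. If $\varepsilon_N<\delta(\omega)$ and $K(\omega)<T'-T$, then a busy period with mark $\omega$ that starts in $[0,T]$ contains the same jobs as its cavity version. Its length is the sum of their sizes, and therefore *equals* $K(\omega)$.

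The marks are i.i.d. and $T'$ is arbitrary. Hence the expected number of busy periods that start in $[0,T]$ and have a different length is $o(N)$.

*Step 4: comparison of the buffers.* Let $X$ count the rings in $[0,T]$ that find exactly one of $M$ and $\hat M$ empty. A message in $[0,T]$ that reaches only one of them has one of four origins.

1. A busy period or ring from before time $0$. These contribute at most $N+\lambda NE[\min(K,T)]$ on average.
2. An exceptional busy period from Step 3. These contribute $o(N)$.
3. A ring with $U$ between $(q^N)^d$ and $\rho^d$. These contribute $o(N)$.
4. A ring counted by $X$ with $U\le\rho^d$. These contribute at most $\rho^dE[X]$.

Applying Lemma 1 in both directions gives

$$\theta E[X]\le N+\lambda NE[\min(K,T)]+o(N).$$

On the other hand, $E[X]\ge\lambda NT\,|\pi_0^N-P(\hat M=0)|$. Let $N\to\infty$, using Proposition 1, and then let $T\to\infty$. ∎

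Equation (8) is the workload equation of [1]. Under the ansatz, the reduction of LL($d$) with memory to LL($d$) at a smaller arrival rate therefore remains valid, but the value of $\pi_0$ may have to be changed.

**Corollary 1.** *Consider SQ($d$) or LL($d$).*

1. *If $G$ has no atoms and the ansatz holds, then $\pi_0^N\to\pi_c$.*
2. *If $G$ has an atom and (2) holds, then the cavity method is not exact: either the ansatz fails, or $\lim P(V>0)<\pi_c\rho^d$.*

*Proof.* We have $\beta(\{y\})\ge G(\{y\})e^{-\lambda dy}$, so $s>0$ if $G$ has an atom. On the event that $Y_0$ is not an atom of $G$, each sum $Y_0+\dots+Y_j$ almost surely avoids any given countable set. Hence $s\le a(G)$. Now apply Theorems 1 and 2. ∎

## 6. Mean Field Limit Under Low Traffic

The next result shows that (1) can be wrong even though the queues become independent.

**Theorem 3.** *Consider SQ($d$) or LL($d$) with any $A$. Suppose that all moments of $G$ are finite and that $d\rho\,E[G^2]/E[G]^2\le1/10$. Then stationary versions exist, and every sequence $N\to\infty$ has a subsequence along which the ansatz holds. Consequently $\pi_0^N\to\pi_c$ if $G$ has no atoms, while $\limsup\pi_0^N<\pi_c$ if $G$ has an atom and (2) holds.*

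*Proof.* We take $E[G]=1$, so that $\lambda=\rho$.

*Step 1: domination.* Busy periods start at rate at most $\lambda N$, and each receives jobs at rate at most $\lambda d$. By thinning, they are dominated by a Poisson stream of independent busy periods of an M/G/1 queue with load $d\rho$. The dominating system empties in finite mean time. This gives the existence of stationary versions, and tightness of the queue length and workload of a random server.

In stationarity, $Z=N^{-1}\sum_{i\text{ busy}}(1+W_i)$ is dominated by a normalized compound Poisson sum. Its terms have finite moments of all orders, and its mean is

$$\frac\rho{1-d\rho}+\frac{\rho E[G^2]}{2(1-d\rho)^2}<\frac1{5d}.$$

Let $\mathcal E$ be the event that $Z$ exceeds $1/(5d)$ during $[0,T]$. Since $Z$ increases only at arrivals, PASTA and Markov's inequality give $P(\mathcal E)=O(N^{-k})$ for every $k$.

*Step 2: coupling.* Consider two copies of the system, with a partial matching between busy servers in identical states. We use the same rings, variables $U$ and initial job sizes, and match busy periods that start together. A matched pair receives a common job at rate $\lambda\min(IR_i,I'R_i')$, and is separated at rate $\lambda|IR_i-I'R_i'|$. Let $D$ be the total number of unmatched busy servers in the two copies, and put

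$$\Phi=|M-M'|+\sum_{i\text{ unmatched}}(1+W_i).$$

We bound the drift of $\Phi$ until the time $\tau$ at which $Z$ or $Z'$ exceeds $1/(5d)$. The end of a busy period never increases $\Phi$. The workloads of the unmatched servers contribute at most $-(1-d\rho)D$. A busy period that starts in one copy only adds $2$ on average, and a separation adds at most $3(1+W_i)$ on average.

If $I\ne I'$, every ring reduces $|M-M'|$ by one. Rings and separations then contribute at most

$$\lambda N\Big(-1+\frac2{5d}+\frac35\Big)\le0.$$

If $I=I'=1$, we use $|q^N-q'^N|\le D/N$ and $|R_i-R_i'|\le d^2D/N$. The contribution is then at most $2\lambda dD+\frac35\lambda dD$. If $I=I'=0$, it is zero.

As $d\rho\le1/10$, the process $\Phi+\frac12\int D\,dt$ is a supermartingale up to time $\tau$.

*Step 3: concentration.* Let $X_t$ be the state of the system and $P_t$ its semigroup. Let $\varphi=N^{-1}\sum_{i\text{ busy}}\varphi_0(\text{state of }i)$ with $0\le\varphi_0\le1$. The values of $\varphi$ in the two copies differ by at most $D/N$. We split

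$$\operatorname{Var}\varphi(X_T)=\operatorname{Var}P_T\varphi(X_0)+E\big[(\varphi(X_T)-P_T\varphi(X_0))^2\big].$$

For the first term, start the coupling from independent stationary states, so that $E[\Phi(0)]\le A+N$. The variance of $P_t\varphi(X_0)$ is nonincreasing in $t$, and it is at most $E[D(t);t<\tau]/(2N)+P(\mathcal E)$. Averaging over $[0,T]$ bounds the first term by $1/T+o(1)$.

The second term is the expected sum of the squared jumps of the martingale $P_{T-t}\varphi(X_t)$. These jumps occur only at arrivals. An arrival of size $Y$ creates a distance $\Phi\le2+2V+Y$ between the states before and after it. By Step 2, the jump is at most $(2+2V+Y)/N$ plus the probabilities that $Z$ exceeds $1/(5d)$ before time $T$ from each of these two states.

As $E[V^2]\le dE[W^2]$ is bounded, the second term is at most a constant times

$$T/N+NT\,P(\mathcal E)+E[\text{number of arrivals in }[0,T];\mathcal E],$$

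which tends to zero. Since $T$ is arbitrary, $\operatorname{Var}\varphi\to0$. Together with tightness this gives the ansatz along subsequences. Corollary 1 completes the proof. ∎

## 7. Many Short Jobs and Heavy Traffic

We now show that the error in (1) can be large. Let $\sigma$ be a distribution on $(0,1]$ and let $\eta$ be small. With probability $\eta$ a job is *long*, and its size is exponential with mean one. Otherwise it is *short*, and its size is $\eta^2S$ with $S\sim\sigma$. We keep $\rho$ fixed, so that $\lambda\eta\to\rho$ as $\eta\to0$. The long jobs carry almost all of the work, while the short jobs cause almost all of the messages.

**Theorem 4.** *Consider LL($d$) with these job sizes and any $A$, $d$ and $\rho<1$. Let $\eta\to0$ and $N\eta\to\infty$, and put $\pi=\Pi(\sigma,\theta)$ and $p=\pi\rho^d$. Then $\pi_0^N\to\pi$, and $\bar F^N(0,w)$ converges in probability to the solution of $\bar F'=\rho\pi\bar F^d-\bar F$ with $\bar F(0)=\rho$. Moreover $P(V>0)\to p$ and*

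$$E[V]\to\mathcal W(\rho):=\sum_{j=1}^\infty\frac{p^j}{1+j(d-1)}.\tag{9}$$

*Proof. Step 1: moments.* Given the state, $V$ is stochastically smaller than the workload of a random server. The drift of $\sum_iW_i^3$ is therefore at most

$$-3(1-\rho)\sum_iW_i^2+3\lambda E[G^2]\sum_iW_i+\lambda NE[G^3].$$

Both $\lambda E[G^2]$ and $\lambda E[G^3]$ are bounded. By the Foster–Lyapunov criterion, stationary versions exist and $E[V^2]\le E[W^2]\le C$, uniformly in $N$ and $\eta$.

*Step 2: the fluid equation.* The number $N\bar F^N(t,w)$ counts the jobs that arrive by time $t$ and are in service at time $t+w$. On average at most $\eta N$ of them are short.

A long job has a size $Y$ that is independent of its starting time $b$. The variables

$$1\{b\le t+w\}\big(1\{b+Y>t+w+h\}-e^{-h}1\{b+Y>t+w\}\big)$$

are thus martingale differences, with total variance at most $N$. Hence

$$e^{-h}\bar F^N(t,w)-o(1)\le\bar F^N(t,w+h)\le\bar F^N(t,w),\tag{10}$$

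where $o(1)$ is in probability.

Let $g(w)=e^{-w}$ and let $*$ denote convolution on $[0,w]$. A long job arriving at time $t$ is in service at time $t+w$ with probability $g+I\big(g*(\bar F^N)^d-(\bar F^N)^d\big)$, evaluated at $w$. For fixed $T$, the process $\bar F^N(t,T-t)$ therefore increases at $\lambda\eta$ times this probability, up to a martingale and a contribution of short jobs, both of which vanish.

Together with (10), this shows that $\bar F^N$ is asymptotically Lipschitz in both variables. Along a subsequence, its finite-dimensional distributions converge jointly with $\int_0^tI\,du$. The limit is a stationary random pair $(\bar F(t,w),\pi(t))$, with $\bar F$ Lipschitz, that satisfies

$$\mathcal D\bar F=\rho g+\rho\pi(t)\,(g*\bar F^d-\bar F^d),\qquad\mathcal D=\partial_t-\partial_w.\tag{11}$$

Here and below, equations are understood in integrated form along the lines $t+w=\text{constant}$.

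By (10), $j:=\bar F+\partial_w\bar F\ge0$, and $q(t):=\bar F(t,0)$ has Lipschitz constant one. Also $E[q]=\rho$, and $\bar F(t,\infty)=0$ by Step 1.

*Step 3: the memory.* Let $\psi(q)=\Pi(\sigma,1-q^d)$ for $q<1$, and let $\psi(1)$ be its limit. This function is continuous, positive and nondecreasing. We claim that for almost every $t$,

$$\pi(t)\ge\psi(q(t)),\quad\text{with equality if }q(t)<1.\tag{12}$$

Fix $\gamma>0$ and a block $[t,t+h]$ with $2dh<\gamma$. Condition on the history at time $t$, and put $\theta_t=1-q^N(t)^d$.

Let $\hat M$ be the buffer of Section 3.1 with delays $\eta^2S$ and parameter $\theta'=\min(\theta_t+\gamma,1)$. We give it an independent past. During the block it uses the rings and the variables $U$ of the construction in Theorem 2, and its delay equals $Y_0$ whenever that job is short. Since $\lambda N\eta^2\to\infty$, Proposition 1 applies after rescaling time.

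We count messages as in Step 4 of Theorem 2. Those that originate before the block number $O(N)=o(\lambda N)$ on average. A new busy period begins with a long job, or receives a second job, with probability at most $\eta+\lambda d\eta^2=o(1)$. By the asymptotic Lipschitz property of $q^N$, the rings with $(q^N)^d<U\le1-\theta'$ number $o(\lambda N)$ on average. Lemma 1 therefore gives

$$\gamma\,E\int_t^{t+h}1\{M>0=\hat M\}\,du\to0.$$

So the conditional mean of $h^{-1}\int_t^{t+h}I\,du$ is at least $\Pi(\sigma,\theta')-o(1)$. When $\theta_t>2\gamma$, the reverse comparison with parameter $\theta_t-\gamma$ bounds it above by $\Pi(\sigma,\theta_t-\gamma)+o(1)$.

Now sum over the blocks in a bounded interval. The differences between the integrals of $I$ and their conditional means form a martingale with variance $O(h)$. Passing to the limit, and then letting $h\to0$ and $\gamma\to0$, proves (12).

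*Step 4: the busy fraction is constant.* Let $r=\rho\pi d\bar F^{d-1}$, so that $0\le r\le d$. We have $\bar F=qg+g*j$. Applying $1+\partial_w$ to (11), respectively multiplying (11) by $d\bar F^{d-1}$, gives

$$\mathcal Dj=r\,(qg+g*j-j),\qquad\mathcal D\bar F^d=r\,(g/\pi+g*\bar F^d-\bar F^d).$$

Let $q_-=\inf_{t\in\mathbb R}q(t)$, $c=q_-\psi(q_-)$ and $\xi=j-c\bar F^d$. By (12) we have $q\ge c/\pi$, so

$$\mathcal D\xi\ge r\,(g*\xi-\xi).\tag{13}$$

By Gronwall's inequality, $\operatorname{ess\,sup}_w\max(-\xi(t,w),0)$ is nonincreasing in $t$. It is also stationary, so it equals a random constant $b$. Then (13) gives $\mathcal D(\xi+b)\ge-d(\xi+b)$. Since $\xi\ge-\bar F$, it follows that

$$\xi(t,w)+b\ge e^{-dt}\big(b-\bar F(0,t)\big)$$

for $t>0$ and almost every $w$. If $b>0$, the right side is positive for large $t$, which contradicts the definition of $b$. Hence $\xi\ge0$.

Using $\partial_w\bar F\ge c\bar F^d-\bar F$ in (11) near $w=0$, we find that almost everywhere

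$$q'\ge\rho-q+(c-\rho\pi)q^d.$$

Suppose that $q_-<\rho$. By (12), as $q\downarrow q_-$ the right side tends to $(\rho-q_-)(1-\psi(q_-)q_-^d)>0$. So $q'$ is bounded below by a positive constant whenever $q$ is close to $q_-$. Going backwards from such a time, $q$ would fall below $q_-$, which is impossible.

Thus $q\ge\rho$. Since $E[q]=\rho$, we get $q\equiv\rho$. Therefore $\pi(t)=\Pi(\sigma,\theta)=\pi$ almost everywhere, and $c=\rho\pi$.

*Step 5: the workload.* Taking expectations in (11) and integrating over $w$ gives $E[\bar F]=\rho g+\rho\pi\,g*E[\bar F^d]$. We also have $E[\bar F]=\rho g+g*E[j]$. Hence $g*E[\xi]=0$, and $\xi\ge0$ forces $\xi=0$. This is the stated differential equation, so all subsequential limits coincide.

Finally, $P(V>w)=E[I\,\bar F^N(0,w)^d]\to\pi\bar F(w)^d$ for $w\ge0$. By Step 1 and the substitution $u=\bar F(w)$,

$$E[V]\to\int_0^\rho\frac{\pi u^{d-1}}{1-\rho\pi u^{d-1}}\,du.$$

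Expanding the integrand gives (9). ∎

**Corollary 2.** *Let $A=1$. As $\rho\to1$, the limits in Theorem 4 are asymptotically equal to the following expressions.*

| | $\sigma$ without atoms | $\sigma$ a point mass |
|---|---|---|
| $1-p$ | $(1-\rho^d)^{1/2}$ | $c_0(1-\rho^d)^{1/3}$ |
| $\mathcal W(\rho)$ for $d=1$ | $(1-\rho)^{-1/2}$ | $c_0^{-1}(1-\rho)^{-1/3}$ |
| $\mathcal W(\rho)$ for $d\ge2$ | $\dfrac{-\log(1-\rho)}{2(d-1)}$ | $\dfrac{-\log(1-\rho)}{3(d-1)}$ |

*Proof.* The first row follows from Theorem 1 and Proposition 2. The series (9) equals $p/(1-p)$ for $d=1$. For $d\ge2$ it is asymptotic to $-\log(1-p)/(d-1)$ as $p\to1$. ∎

Formula (1) predicts the atomless column in both cases. Jobs that carry a vanishing share of the work can therefore change the heavy traffic behavior. The order of the limits matters here: $\eta$ tends to zero before $\rho$ tends to one, so there is no conflict with the heavy traffic results of [1] for exponential job sizes.

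## 8. Conclusions and Future Work

Independence of the queues does not suffice to justify the cavity method for Idle Server Messaging. Under the ansatz, the probability of an empty memory is determined by a particle system on the group generated by the atoms of the busy period distribution. Without atoms this system is the birth-death chain of [1]. With atoms, and under condition (2), jobs wait strictly less often than predicted.

Two questions remain open. First, we have not proved the ansatz for a fixed general job size distribution beyond the low traffic range of Theorem 3. Second, for $A\ge2$ we have proved the strict inequality in Theorem 1 only when $(1-\theta)s\le\theta/(A+1)^2$, although we expect it whenever $s>0$. It would also be of interest to study nearly constant job sizes with a spread of order $1/N$, where one may expect a transition between the two behaviors.
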